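\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fsl}{\mathfrak{sl}}
\newcommand{\fgl}{\mathfrak{gl}}
\newcommand{\Ad}{\operatorname{Ad}}

\title{When Is Shiryaev's Rule Exactly Optimal for Hidden Markov Models
with Analytic Observation Densities?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper proves a converse to Shiryaev's theorem on Bayesian quickest change
detection. We consider hidden Markov models (HMMs) with positive transition
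probabilities and, in each regime, an invertible transition matrix and distinct
positive analytic observation densities. We assume that some observation
sequence keeps the posterior odds uniformly below the one-step look-ahead
threshold. In this class, either one posterior threshold is optimal for every
initial distribution, or no threshold is optimal for almost every admissible
one. We characterise the first case exactly. For scalar observations in additive
Gaussian noise it consists of the i.i.d.\ models alone. For generic models we
also show that no linear test on the filter is optimal, and that an optimal
detector with a smooth memory needs the full dimension of the filter. If in
addition the relative entropies are finite, the excess delay of Shiryaev's rule
stays bounded away from zero as the false alarm probability vanishes. In
particular, the optimality theorem stated by Ford, James and Molloy fails,
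including in their own example.
\end{abstract}

\section{Introduction}

In quickest change detection (QCD) one watches a process whose law changes at an
unknown time, and tries to raise an alarm soon after the change but not before
it. Shiryaev \cite{Shiryaev} solved the Bayesian problem for a geometric change
time and observations that are independent and identically distributed (i.i.d.)
on each side of the change. His rule stops when the posterior probability of no
change first falls to a constant threshold. This paper asks how far that theorem
extends among hidden Markov models (HMMs).

For dependent data the established results are asymptotic or structural.
Shiryaev's rule is first-order optimal as the false alarm probability vanishes,
for general models under stability conditions \cite{TV} and for regular HMMs
\cite{FT}. For observed Markov chains, an optimal threshold may be taken to
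depend on the current state \cite{Yakir}. For HMMs, an optimal rule stops when
the filter enters a convex set \cite{DG,Krishnamurthy}. Recent work on diffusion
models stresses that the change posterior need not be a Markov process
\cite{Liang,Engelund}. None of this decides whether a constant threshold is
optimal for a given HMM. The stopping set might agree with a half-space on the
beliefs that the filter can reach, and sometimes it does
(Remark~\ref{rem:monotone}).

Ford, James and Molloy \cite{FJM} wrote the problem as one augmented HMM and
stated that a constant threshold is always exactly optimal. The statement was
later applied to Markov chains \cite{FKTJM}. We use their augmented
representation to show that nearly the opposite is true.

We work under Assumptions A1--A3 of Section~\ref{sec:ass}: positive transition
probabilities, invertible transition matrices, distinct analytic densities, and
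the existence of one observation sequence along which the posterior odds stay
low. The contributions are:
\begin{itemize}
\item A necessary and sufficient condition for Shiryaev's rule to be exactly
optimal on a non-null set of initial distributions (Theorem~\ref{thm:main}). The
change must leave the hidden dynamics untouched and multiply all observation
densities by the same function. The posterior then obeys the scalar i.i.d.\
recursion, so the rule is optimal only where no HMM filter is needed. For scalar
observations in additive Gaussian noise, only i.i.d.\ models remain
(Corollary~\ref{cor:gauss}).
\item A proof that, for an explicitly defined generic class, no linear test on
the filter is optimal, even with time-varying coefficients. Moreover, no smooth
statistic of lower dimension than the filter can serve as the memory of an
optimal detector (Theorem~\ref{thm:generic}).
\item A proof that, for generic models with finite relative entropies,
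Shiryaev's rule is not optimal to within $o(1)$ samples as the false alarm
probability vanishes (Theorem~\ref{thm:gap}).
\end{itemize}

The proofs compare two objects. A Lie algebra describes how the filter moves
when past observations are perturbed. If a threshold is optimal and the filter
can move along the threshold hyperplane, then the value function is affine in
that direction. We show that it has very few such directions. This forces the
Lie algebra to be small, and we classify the models for which it is.

\section{Bayesian HMM QCD}

This section fixes the model and the cost, following \cite{FJM}, and states our
assumptions.

\subsection{State and Observation Process}

The hidden state $X_k$ takes one of $N_b$ values for $0\le k<\nu$ and one of
$N_a$ values for $k\ge\nu$. Its initial distribution is $p$. It moves according
to the column-stochastic matrices $A_b$ before the change time $\nu$, $A_\nu$ at
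time $\nu$, and $A_a$ afterwards. Given the states, the observations
$y_k\in\Y$, $k\ge1$, are independent. In state $i$ their density is $b_b(y,i)$
before the change and $b_a(y,i)$ after it. We write
$y_{[j,k]}\triangleq(y_j,\dots,y_k)$ and $N\triangleq N_b+N_a$. A vector or
matrix is \emph{positive} if all its entries are strictly positive.

\subsection{Change Time Prior and Cost}

The change time has prior $P(\nu=k)=\beta^{k-1}\rho$ for $k\ge1$, where
$\rho\in(0,1)$ and $\beta\triangleq1-\rho$. For a delay penalty $c>0$, a
stopping time $\tau\ge1$ of the observations is \emph{optimal} if it minimises
\[
J(\tau)\triangleq c\,\mathrm{ADD}(\tau)+\mathrm{PFA}(\tau),\qquad
\mathrm{ADD}(\tau)\triangleq E[(\tau-\nu)^+],\quad
\mathrm{PFA}(\tau)\triangleq P(\tau<\nu).
\]
The minimum is denoted $J^*$. Let $M_k\triangleq P(\nu>k\mid y_{[1,k]})$, and
let $\Phi_k\triangleq(1-M_k)/M_k$ be the posterior odds of a change. Shiryaev's
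rule with threshold $h\in(0,1)$ is
\[
\tau_h\triangleq\inf\{k\ge1:M_k\le h\}=\inf\{k\ge1:\Phi_k\ge r\},
\qquad r\triangleq(1-h)/h .
\]

\subsection{Assumptions}\label{sec:ass}

\begin{itemize}
\item[A1.] $A_b$, $A_\nu$ and $A_a$ are positive, and $A_b$ and $A_a$ are
invertible.
\item[A2.] $\Y$ is a connected open subset of a Euclidean space. The densities
are positive and real analytic on $\Y$, and are pairwise distinct within each
regime.
\item[A3.] $p$ is positive, and $\sup_k\Phi_k<\rho/c$ along at least one
sequence $y_1,y_2,\ldots$ in $\Y$.
\end{itemize}
A1 and A2 are in force throughout. Full rank and distinct densities are the
usual identifiability conditions for HMMs \cite{AHL}, and the two regimes may
share densities. We call $p$ \emph{admissible} if it satisfies A3, and we assume
that some $p$ does. The number $\rho/c$ is the threshold of the one-step
look-ahead rule. A3 says that the data are able to outweigh the prior, in the
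spirit of \cite{FJMinf}. Remark~\ref{rem:A3} gives broad sufficient conditions.

\section{Main Results}

We first prepare the value function and the Lie algebra. We then classify the
models for which Shiryaev's rule is optimal, and finally treat generic models.

\subsection{The Augmented HMM and Its Value Function}

Write $z=(u,w)\in\R^N=V_b\oplus V_a$, where $V_b=\R^{N_b}$ and $V_a=\R^{N_a}$,
and let $|\cdot|$ be the $\ell_1$ norm. The diagonal blocks of a block lower
triangular matrix $H$ are denoted $H_b$ and $H_a$. The augmented HMM of
\cite[Lemma~1]{FJM} has
\[
A=\begin{bmatrix}\beta A_b&0\\ \rho A_\nu&A_a\end{bmatrix},\qquad
B(y)=\operatorname{diag}\big(b_b(y,1),\dots,b_b(y,N_b),b_a(y,1),\dots,b_a(y,N_a)\big).
\]
Put $T(y)\triangleq B(y)A$. A finite sequence $v=y_{[1,n]}$ is a \emph{word},
and $T(v)\triangleq T(y_n)\cdots T(y_1)$. These matrices are invertible and
preserve $V_a$.

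A \emph{belief} is a vector $z\ge0$ with $u\neq0$, and its odds are
$\Phi(z)\triangleq|w|/|u|$. Along a given sequence we write
$z_k=(u_k,w_k)\triangleq T(y_{[1,k]})z$. For $k\ge1$ this lies in the open cone
$\K$ of positive vectors. Starting from $z=(p,0)$, the filter is
$\hat Z_k=z_k/|z_k|$, and $\Phi_k=\Phi(z_k)$.

Let $\ell(z)\triangleq\rho|u|-c|w|$. Define $Q$ as the increasing limit of
$Q^{(0)}\triangleq\ell$ and
$Q^{(j+1)}(z)\triangleq\ell(z)+\int_\Y Q^{(j)}(T(y)z)^+\,dy$. It is the
advantage of continuing over stopping. The next lemma is standard dynamic
programming; compare \cite{DG,Krishnamurthy}.

\begin{lemma}\label{lem:dp}
$Q$ is convex, positively homogeneous and continuous on $\K$. It satisfies
\begin{gather}
Q(z)=\ell(z)+\int_\Y Q^+(T(y)z)\,dy,\qquad \ell(z)\le Q(z)\le|u|-c|w|,
\label{eq:bell}\\
Q(z+e)\le Q(z)-c|e|\qquad\text{for } e\in V_a,\ e\ge0. \label{eq:mono}
\end{gather}
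For any initial belief $\hat Z_0$ and any stopping time $\tau\ge1$ of finite
mean,
\begin{equation}\label{eq:regret}
E\sum_{k=0}^{\tau-1}\ell(\hat Z_k)=Q(\hat Z_0)-E[R(\tau)],\qquad
R(\tau)\triangleq\sum_{k=1}^{\tau-1}Q^-(\hat Z_k)+Q^+(\hat Z_\tau).
\end{equation}
When $\hat Z_0=(p,0)$ we have $J(\tau)-J^*=E[R(\tau)]$.
\end{lemma}

\begin{proof}
Convexity, homogeneity and the inequalities pass from one iterate to the next,
because $\int|T_b(y)u|\,dy=\beta|u|$. Monotone convergence gives the equation,
and a finite convex function is continuous on an open set.

Given the past, $y_{k+1}$ has density $|T(y)\hat Z_k|$. Hence
$\ell(\hat Z_k)=Q(\hat Z_k)-E[Q^+(\hat Z_{k+1})\mid y_{[1,k]}]$, and summing
gives \eqref{eq:regret}. Next,
$\mathrm{ADD}(\tau)=E\sum_{k<\tau}(1-M_k)$ and
$1-\mathrm{PFA}(\tau)=\rho E\sum_{k<\tau}M_k$. So the left side of
\eqref{eq:regret} equals $1-J(\tau)$. Rules of infinite mean have infinite cost.
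The rule $\inf\{k\ge1:Q(\hat Z_k)\le0\}$ has $R=0$. It has finite mean by the
upper bound in \eqref{eq:bell} and $E[M_k]=\beta^k$.
\end{proof}

\begin{remark}
Lemma~2 of \cite{FJM} asserts that the value function depends on the belief only
through $M_k$. Its proof replaces the no-change indicators by their means inside
a sum with upper limit $\tau$. This is not valid, since $\tau$ is correlated
with those indicators.
\end{remark}

We also need a form of the Doeblin argument for filter forgetting \cite{CMR}.

\begin{lemma}\label{lem:forget}
Fix a sequence, and let $z_k$ and $\delta_k$ be the images of $z$ and $\delta$
along it. Suppose that either
\begin{itemize}
\item[(i)] $z\in\K$, $\delta\in\R^N$ and $\Phi(z_k)$ is bounded; or
\item[(ii)] $z,\delta\in V_a$, $z$ is positive in $V_a$, and only coordinates in
$V_a$ are considered.
\end{itemize}
Then the ratios $\delta_k^i/z_k^i$ converge to a limit that does not depend on
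$i$. The limit lies between the smallest and largest initial ratios, and the
convergence is uniform for bounded $\delta$.
\end{lemma}

\begin{proof}
The $i$th ratio at time $k+1$ is the average of the ratios at time $k$ with
weights $A^{i,j}z_k^j/(Az_k)^i$. Let $a$ be the least nonzero entry of $A$. The
$j$th weight is at least $az_k^j/|z_k|$, for every pre-change $j$ in case (i)
and every post-change $j$ in case (ii). This bound does not depend on $i$. So
the spread of the ratios contracts by the factor $1-a/(1+\Phi(z_k))$ in case (i)
and by $1-a$ in case (ii).
\end{proof}

Call a sequence \emph{calming} if, for every $m\ge0$ and every compact subset of
$\K$, we have $\ell(T(y_{[m+1,k]})z)>0$ throughout that subset for all large
$k$. This property is unaffected by changing, inserting or deleting finitely
many terms. By Lemma~\ref{lem:forget}(i), the sequence in A3 is calming.

A belief is \emph{recoverable} if $Q(z_k)\ge0$ for all $k\ge1$ along some
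calming sequence. It is \emph{strictly recoverable} if these inequalities can be
made strict. Since $Q\ge\ell$, strictness survives small changes to $z$ and to
any fixed finite set of terms. If $p$ is admissible, then $(p,0)$ is strictly
recoverable.

\begin{remark}\label{rem:A3}
A3 holds for every $\rho$, $c$ and positive $p$ if, for some $j$, the function
$\epsilon(y)=\max_ib_a(y,i)/b_b(y,j)$ has infimum zero. Indeed
$\Phi_{k+1}\le\epsilon(y_{k+1})(\Phi_k+\rho)/(\beta\min_lA_b^{j,l})$. This
covers Gaussian densities with a common covariance whenever some pre-change mean
lies outside the convex hull of the post-change means.

A3 also holds for all small $\rho$ and $c$ whenever the regimes have different
stationary observation laws. These laws are ergodic, hence mutually singular, so
there are words $x$ with arbitrarily small ratio of post-change to pre-change
likelihood. By A1, the column sums of $T_a(x)$, and therefore its spectral
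radius, are within a fixed factor of the post-change likelihood. The same holds
for $\beta^{-m}T_b(x)$ and the pre-change likelihood, where $m$ is the length of
$x$. So for a suitable $x$ and a small $\rho_0$, the spectral radius of $T_a(x)$
is below that of $T_b(x)$. Repeating $x$ then keeps $\Phi_k$ bounded. Since
$\Phi_k/\rho$ increases with $\rho$, it is bounded uniformly for
$\rho\le\rho_0$.
\end{remark}

\begin{remark}\label{rem:monotone}
Some condition like A3 is needed. If $b_a(y,i)\ge\beta b_b(y,j)$ for all $y$,
$i$ and $j$, then $\Phi_k$ increases along every sequence. In that case $Q$ has
the sign of $\ell$, and $r=\rho/c$ is optimal whatever the hidden dynamics.
\end{remark}

\subsection{A Lie Algebra for the Filter}

We now treat the observations as controls. This idea comes from geometric
control \cite{JS} and from the estimation algebras of nonlinear filtering
\cite{Brockett}. We prove the version we need.

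For a word $v$, let $\ft(v)$ be the span of $I$ and the matrices
$(\partial T(v))T(v)^{-1}$, where $\partial$ runs over all first partial
derivatives. Call $v$ \emph{regular} if $\dim\ft(v)$ is maximal among words of
all lengths. Fix the length $n_0$ of one regular word, and write
$\Ad_TH\triangleq THT^{-1}$.

\begin{lemma}\label{lem:lie}
All regular words have the same space $\ft(v)$. It is a Lie algebra $\fg$ of
block lower triangular matrices, and $\Ad_{T(y)}\fg=\fg$ for every $y$. Regular
words are open and dense in $\Y^{n_0}$, and their extensions are regular. If $v$
is regular, then for all small $H\in\fg$ the matrix $T(v)e^H$ is a positive
multiple of $T(v')$, with $v'$ in any prescribed neighbourhood of $v$.
\end{lemma}

\begin{proof}
If $vx$ denotes $v$ followed by $x$, the product rule gives
$\ft(vx)=\ft(x)+\Ad_{T(x)}\ft(v)$. So extensions of regular words are regular.
Let $v$ be regular and put $\fg=\ft(v)$. Maximality gives $\ft(xv)=\fg$, so
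$\Ad_{T(v)}\ft(x)\subset\fg$ for every $x$. The case $x=v$ shows that
$\Ad_{T(v)}\fg=\fg$. Hence $\ft(x)\subset\fg$ for every $x$, and then
$\Ad_{T(x)}\fg\subset\ft(vx)\subset\fg$. Differentiating this inclusion in $x$
at $x=v$ gives $[\fg,\fg]\subset\fg$.

Openness and density follow from analyticity. Finally, the map
$(s,v')\mapsto e^sT(v')T(v)^{-1}$ equals $I$ at $(0,v)$ and has logarithmic
derivatives in $\fg$. It therefore takes values in the connected Lie group with
algebra $\fg$. It is a submersion at $(0,v)$, so it covers
$T(v)e^HT(v)^{-1}$ for small $H$.
\end{proof}

Let $\fd\subset\fg$ be the span of $I$ and the diagonal matrices
$\partial\log B(y)$. The conjugates of $\fd$ by the matrices $T(x)$, including
the empty word, span $\fg$. Distinct densities have non-constant ratios, so a
generic element of $\fd$ has distinct entries within each regime.

Let $\fg_b$ and $\fg_a$ be the algebras of diagonal blocks of $\fg$. Through
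them, $V_b$ and $V_a$ are representations of $\fg$. Define the ideal
\[
\fn\triangleq\{H\in\fg:H_b=0,\ H_a=0\}.
\]
We identify its elements with linear maps $V_b\to V_a$, and call $\fn$
\emph{full} if it contains all such maps.

Besides Schur's lemma we use three classical facts \cite{Bourbaki,Jacobson}.
\begin{itemize}
\item[L1.] A real Lie algebra with a faithful, completely reducible,
finite-dimensional representation is the direct sum of its centre and its
derived algebra, and the latter is semisimple.
\item[L2.] Finite-dimensional representations of a semisimple Lie algebra are
completely reducible.
\item[L3.] For $n\ge2$, $\fsl_n(\R)$ is simple, and its automorphisms have the
form $H\mapsto\Gamma H\Gamma^{-1}$ or $H\mapsto-\Gamma H^\top\Gamma^{-1}$.
\end{itemize}

\begin{lemma}\label{lem:irr}
(i) $V_b$ and $V_a$ are irreducible, even after complexification. (ii) They are
not isomorphic. (iii) $\fn u\ne\{0\}$ for every nonzero $u\in V_b$.
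\end{lemma}

\begin{proof}
(i) Since $\fg_a$ contains a diagonal matrix with distinct entries, its
invariant subspaces are coordinate subspaces. The matrix $T_a(y)$ maps a nonzero
invariant subspace onto an invariant subspace of the same dimension that
contains a positive vector. Both are therefore the whole space. The same
argument applies to $V_b$.

(ii) Suppose $\Gamma:V_b\to V_a$ is an isomorphism. Then so is
$T_a(y)\Gamma T_b(y)^{-1}$, which equals $\kappa\Gamma$ by Schur's lemma. The
scalar $\kappa$ does not depend on $y$, because $T(y)T(y')^{-1}\in\exp\fd$.
Integrating over $y$ gives $A_a\Gamma=\kappa\beta\Gamma A_b$, and comparing
spectral radii gives $|\kappa|=1/\beta>1$. Along the sequence in A3,
\[
\kappa^{k-1}\Gamma u_k=T_a(y_{[2,k]})\Gamma u_1=O(|w_k|)=O(|u_k|),
\]
since $w_1$ is positive and $T_a(y_{[2,k]})w_1\le w_k$. This is impossible.

(iii) The common kernel of $\fn$ in $V_b$ is invariant, so it suffices to show
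$\fn\ne\{0\}$. Suppose $\fn=\{0\}$. Then L1 applies to $\fg$, and each central
element has scalar diagonal blocks. If its two scalars differ, one of its
eigenspaces is a $\fg$-invariant complement of $V_a$ in $\R^N$. If they always
agree, the centre is $\R I$, and L2 provides such a complement.

By (ii) the complement is unique. It is therefore preserved by every $T(y)$, and
hence by $A$. On it, $A$ is similar to $\beta A_b$, whose powers tend to zero.
Since $A$ preserves coordinate sums, every vector in the complement has
coordinate sum zero. Now start at time $1$ of the sequence in A3, and take the
vector $\delta$ of the complement whose first block is $u_1$. Its pre-change
ratios to $z_k$ all equal $1$. By Lemma~\ref{lem:forget}(i) its images are
eventually positive, contradicting the zero sum.
\end{proof}

Call a regime \emph{non-resonant} if no two of its density ratios
$b(\cdot,i)/b(\cdot,j)$, $i\ne j$, are proportional. This is automatic for one
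or two states. Call the regimes \emph{tied} if $N_a=N_b$ and, for some
invertible $\Gamma$, the matrix $\Gamma^{-1}T_a(y)\Gamma$ is proportional to
$T_b(y)$ for every $y$, or to $T_b(y)^{-\top}$ for every $y$. The model is
\emph{generic} if both regimes are non-resonant and they are not tied.

For Gaussian densities with a common covariance, non-resonance means that the
differences $\mu_i-\mu_j$, $i\neq j$, of the means are distinct. Tied regimes
have the same set of differences, as the eigenvalues of the two blocks of
$T(y)T(y')^{-1}$ show. So for $N\ge3$ almost every choice of means is generic.

\begin{lemma}\label{lem:generic}
If the pre-change regime is non-resonant, then $\fg_b=\fgl(V_b)$. If the model
is generic, then $\fl\triangleq\{(H_b,H_a):H\in\fg\}$ contains
$\fsl(V_b)\oplus\fsl(V_a)$, and $\fn$ is full.
\end{lemma}

\begin{proof}
Under commutation with $\fd$, the off-diagonal matrix units of a non-resonant
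regime have distinct nonzero weights. So $\fg_b$ is spanned by diagonal matrices
and by some of these units. By irreducibility the units present form a strongly
connected directed graph, and brackets along its paths produce all the others.
As $I\in\fg_b$, we get $\fg_b=\fgl(V_b)$.

In a generic model the same holds for $\fg_a$, so $[\fl,\fl]$ projects onto both
$\fsl(V_b)$ and $\fsl(V_a)$. These are simple or zero. Hence $[\fl,\fl]$ is
their direct sum, or else the graph of an isomorphism between two simple
algebras. Such a graph is preserved by every $\Ad_{T(y)}$, and L3 with Schur's
lemma then shows that the regimes are tied. So it is the direct sum. This sum
acts irreducibly on the maps $V_b\to V_a$, and $\fn$ is a nonzero invariant
subspace.
\end{proof}

\subsection{Flat Directions of the Value Function}

We first steer the filter to the optimal stopping boundary, in such a way that
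it can be steered away again.

\begin{lemma}\label{lem:contact}
Let $z$ be strictly recoverable and let $\delta\in V_a$ be nonzero. There is a
regular word $v$, of some length $n$, such that $Q(z_k)>0$ for $1\le k<n$,
$Q(z_n)=0$, $z_n$ is recoverable, and one of $\pm T(v)\delta$ is positive in
$V_a$.
\end{lemma}

We call $v$ a \emph{contact word} for $(z,\delta)$, and $z_n$ its
\emph{endpoint}.

\begin{proof}
Take a calming sequence along which $Q>0$. Perturb it so that
$v_0=y_{[1,n_0]}$ is regular. Along the remaining terms, the limit in
Lemma~\ref{lem:forget}(ii) defines a nonzero linear functional $\eta$ on $V_a$.

Suppose $\eta(T(x)\delta)=0$ for all words $x$ near $v_0$. By
Lemma~\ref{lem:lie}, $\eta T(v_0)$ then annihilates
$e^{t_1H_1}\cdots e^{t_jH_j}\delta$ for all $H_i\in\fg$ and small $t_i$.
Differentiating, it annihilates the invariant subspace generated by $\delta$,
which is $V_a$. This is false. So after a further small perturbation
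$\eta(T(v_0)\delta)\ne0$. Then one of $\pm T(y_{[1,m]})\delta$ is positive for
some $m\ge n_0$, and it stays positive under any further observations.

For large $j$ there is $x\in\Y^j$ with $Q(T(x)z_m)<0$, because the integral over
$x$ of the upper bound in \eqref{eq:bell} is negative. Deform $y_{[m+1,m+j]}$ to
$x$ along a path in $\Y^j$, keeping all other terms. The resulting beliefs at
time $m+j$ form a compact subset of $\K$. So there is $k_0\ge m+j$ such that
$Q(z_k)>0$ for all $k>k_0$, everywhere on the path. The continuous function
$\min_{1\le k\le k_0}Q(z_k)$ changes sign on the path. At one of its zeros, cut
the sequence at the first $n$ with $Q(z_n)=0$. Then $n>m$, and the remaining
terms show that $z_n$ is recoverable.
\end{proof}

For $z\in\K$, define the set of \emph{flat directions}
\[
F(z)\triangleq\{\delta\in\R^N:\ t\mapsto Q(z+t\delta)\text{ is affine near }t=0\}.
\]
It contains $z$. It is a linear space: if $Q$ agrees with a supporting affine
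function on two segments through $z$, it does so on their convex hull.

\begin{lemma}\label{lem:flat}
Let $z\in\K$ be recoverable. Then $F(z)\cap V_a=\{0\}$. If $\fn$ is full, then
$F(z)=\R z$.
\end{lemma}

\begin{proof}
Suppose $Q(z+t\delta)$ is affine for $|t|\le\epsilon$. The function
\[
y\mapsto Q^+(T(y)(z+\epsilon\delta))+Q^+(T(y)(z-\epsilon\delta))-2Q^+(T(y)z)
\]
is continuous and nonnegative, and its integral is zero by \eqref{eq:bell}. So
$Q^+$ is affine on the image segment for every $y$. If $Q(T(y)z)>0$, then $Q$ is
affine near the midpoint of that segment. If $Q(T(y)z)=0$, then $Q^+$ vanishes
on the segment. The convex function $Q$ then has an interior maximum there, and
so it vanishes too. Thus
\begin{equation}\label{eq:prop}
T(y)F(z)\subset F(T(y)z)\qquad\text{whenever }Q(T(y)z)\ge0 .
\end{equation}
Following the calming sequence for long enough, we may therefore assume that $z$
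is strictly recoverable.

Suppose $\delta\in F(z)\cap V_a$ is nonzero. Apply \eqref{eq:prop} along a
contact word for $(z,\delta)$. By the last case above, $Q$ vanishes on a segment
through the endpoint whose direction is positive in $V_a$. This contradicts
\eqref{eq:mono}.

Now let $\fn$ be full, let $\delta\in F(z)$, and let $H\in\fn$ satisfy $Hz=0$.
Choose a regular word $v$ along which $Q>0$ and for which $T(v)z$ is
recoverable. For small $s\neq0$, a nearby word realises $T(v)(I+sH)$ up to
scale. Both words send $z$ to the same ray. By \eqref{eq:prop}, $F(T(v)z)$
contains $T(v)\delta$ and $T(v)(\delta+sH\delta)$. Their difference lies in
$V_a$, so $H\delta=0$. Since this holds for every $H:V_b\to V_a$ that
annihilates $u$, the first block of $\delta$ is $tu$ for some $t$. Then
$\delta-tz\in F(z)\cap V_a=\{0\}$.
\end{proof}

A \emph{threshold functional} is a linear map given on beliefs by
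$\lambda(z)=\theta|u|-(1-\theta)|w|$, with $\theta\in[0,1]$. The rule $\tau_h$
stops when $\lambda(\hat Z_k)\le0$, where $\theta=1-h$. Say that $\lambda$
\emph{agrees with $Q$ from $z$} if, for every word of every length $n\geq1$,
\begin{equation}\label{eq:agree}
Q(z_k)>0\text{ for }1\le k<n\quad\Longrightarrow\quad\lambda(z_n)Q(z_n)\ge0 .
\end{equation}
A violation of \eqref{eq:agree} persists for nearby words and beliefs, and on
those words $R(\tau_h)>0$. So by Lemma~\ref{lem:dp}, an optimal threshold agrees
with $Q$ from $(p,0)$. Agreement passes to limits of beliefs. It also passes
from $z$ to $z_k$ along a word on which $Q>0$.

Call a subspace $W$ \emph{accessible at $z$} if the points $e^Hz$, with $H$ in
any neighbourhood of $0$ in $\fg$, cover a neighbourhood of $z$ in $z+W$. For
example, $\fn z$ is accessible, since $e^H=I+H$ on $\fn$.

\begin{lemma}\label{lem:key}
Let $z$ be strictly recoverable, and let the threshold functional $\lambda$
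agree with $Q$ from $z$. Let $W\subset V_a$ be accessible at $z$. Then
$\dim W\le1$. Moreover, if $\delta\in W$ is nonzero, then $\lambda$ vanishes at
the endpoint of every contact word for $(z,\delta)$.
\end{lemma}

\begin{proof}
Let $v$ be such a word and $z'$ its endpoint. The space $W'=T(v)W$ contains a
positive vector $e$ of $V_a$. By Lemma~\ref{lem:lie}, the points of $z'+W'$ near
$z'$ are reached, up to scale, by words near $v$. So $\lambda Q\ge0$ at these
points.

By \eqref{eq:mono}, $Q(z'+te)$ changes sign at $t=0$. Hence $\lambda(z')=0$,
which forces $0<\theta<1$ and $\lambda(e)\ne0$. Within $z'+W'$, the functional
$\lambda$ therefore takes both signs near every point of
$z'+(W'\cap\ker\lambda)$. So $Q$ vanishes on that set near $z'$. By
Lemma~\ref{lem:flat}, $W'\cap\ker\lambda\subset F(z')\cap V_a=\{0\}$.
\end{proof}

\subsection{Exact Optimality of Shiryaev's Rule}

Call the change a \emph{common tilt} if $N_a=N_b$ and, after relabelling the
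post-change states,
\begin{equation}\label{eq:tilt}
A_a=A_\nu=A_b,\qquad b_a(y,i)=L(y)\,b_b(y,i)\quad\text{for all }i,
\end{equation}
for one function $L$. In that case beliefs of the form $(u,xu)$ keep that form,
and the odds obey the i.i.d.\ recursion
\begin{equation}\label{eq:scalar}
\Phi_k=(\Phi_{k-1}+\rho)L(y_k)/\beta .
\end{equation}
For a level $r$, run \eqref{eq:scalar} from $\Phi_0=x$ and put
\[
q_i^r(x)\triangleq E_i^b\sum_{k=0}^{\sigma-1}\beta^k(\rho-c\Phi_k),\qquad
\sigma\triangleq\inf\{k\ge1:\Phi_k\ge r\}.
\]
Here $E_i^b$ refers to the pre-change HMM started in state $i$. Since
$\ell(z_k)=|u_k|(\rho-c\Phi_k)$, the left side of \eqref{eq:regret} for $\tau_h$
started at $(u,xu)$ is $\sum_iu^iq_i^r(x)$.

We can now state the classification.

\begin{theorem}\label{thm:main}
Assume A1 and A2, and fix $\rho$ and $c$ such that some initial distribution is
admissible. The following are equivalent.
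\begin{itemize}
\item[(a)] The admissible $p$ for which some $\tau_h$ is optimal do not form a
null subset of the simplex. Here $h$ may depend on $p$.
\item[(b)] The change is a common tilt, and there is $r>0$ with $q_i^r(r)=0$ for
all $i$.
\item[(c)] One rule $\tau_h$ is optimal for every $p$.
\end{itemize}
If the pre-change regime is non-resonant, in particular if $N_b\le2$, these are
also equivalent to:
\begin{itemize}
\item[(d)] Some $\tau_h$ is optimal for at least one admissible $p$.
\end{itemize}
\end{theorem}

For $N_b=1$ the simplex is a point, which we regard as non-null.

\begin{proof}
Multiplying the entries of $p$ by factors in $[1/\kappa,\kappa]$ changes every
$\Phi_k$ by a factor of at most $\kappa^2$. So the admissible set is open, and
(c) implies (a) and (d). Steps 1--5 prove (b), assuming either (a), or (d) with
non-resonance. Step 6 proves that (b) implies (c).

\emph{Step 1: a common threshold.}
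Assume (a). Each admissible $p_0$ has a neighbourhood $U$ on which one sequence
satisfies A3. Let $z_\infty$ be a limit point of the normalised beliefs from
$p_0$ along this sequence. By Lemma~\ref{lem:forget}(i), it is also a limit
point from every $p\in U$. It is strictly recoverable, using a tail of the same
sequence, because the entrywise ratios of $Az_\infty$ to $A\hat Z_k$ tend to one
along a subsequence.

A threshold that is optimal for some $p\in U$ agrees with $Q$ from $z_\infty$.
By Lemma~\ref{lem:key} with $W=\fn z_\infty\neq\{0\}$, its functional vanishes
at a point of $\K$ that does not depend on the threshold. So only one $h$ occurs
on $U$. Countably many such neighbourhoods cover the admissible set. Hence one
rule $\tau_h$ is optimal on a set $\mathcal P$ of admissible distributions of
positive measure. Let $p\in\mathcal P$ be a Lebesgue density point.

Under (d), take the given $p$ and $h$, and put $\mathcal P=\{p\}$. In both cases
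let $\lambda$ and $r$ correspond to $h$.

\emph{Step 2: zeros of $Q$ on the threshold hyperplane.}
Choose $H_0\in\fn$ with $\delta=H_0(p,0)\ne0$. Let $v$ be a contact word for
$((p,0),\delta)$, with endpoint $z'=(u',w')$. By Lemma~\ref{lem:key},
$\lambda(z')=0$. Consider
\begin{equation}\label{eq:family}
z=(u,w)=T(v)(I+sH_0)e^H(p',0),
\end{equation}
with $s\in\R$ and $H\in\fg$ small, and $p'\in\mathcal P$ near $p$. Up to scale,
$z$ is reached from $(p',0)$ by a word near $v$. So $\lambda(z)Q(z)\ge0$.

Varying $s$ fixes $u$ and moves $w$ along a positive direction. For $(p',H)$
close enough to $(p,0)$, the functional $\lambda$ therefore changes sign at a
small $s$, and $Q$ vanishes there. The vectors $u=T_b(v)e^{H_b}p'$ so obtained
contain a set $\mathcal U$ of density one at $u'$. Under (a) this follows from
the choice of $p$ and from $I\in\fg$. Under (d) it follows from
$\fg_b=\fgl(V_b)$.

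\emph{Step 3: $\fn$ is one-dimensional.}
By Lemma~\ref{lem:key}, $\dim\fn p'\le1$ for $p'\in\mathcal P$. Since $T(v)e^H$
normalises $\fn$, we get $\dim\fn u\le1$ on $\mathcal U$. This is a polynomial
condition, so it holds for all $u$.

Suppose some $H\in\fn$ has rank at least two. For $H'\in\fn$ write
$H'u=\phi(u)Hu$ whenever $Hu\ne0$. If $Hu_1$ and $Hu_2$ are independent, then
$\phi(u_1)=\phi(u_1+u_2)=\phi(u_2)$. So $\phi$ is constant and $\dim\fn=1$.

Otherwise all nonzero elements of $\fn$ have rank one. They have the same range,
or else $\dim\fn u\geq2$ for generic $u$. This range is invariant, so $N_a=1$.
Then $\fn$ is a nonzero invariant subspace of the dual of $V_b$, and so it is
full. Also $\ker\lambda$ is parametrised linearly by $u$. By Step~2, the zeros
of $Q$ in $\ker\lambda$ have density one at $z'$. So $z'$ is interior to their
convex hull in $\ker\lambda$. On this hull $Q\le0$, while $Q(z')=0$, so $Q$
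vanishes near $z'$ in $\ker\lambda$. Lemma~\ref{lem:flat} gives
$N_b=\dim\ker\lambda\le1$. Again $\dim\fn=1$.

\emph{Step 4: the change is a common tilt.}
Write $\fn=\R\Gamma$. Since $\fn$ is an ideal,
\begin{equation}\label{eq:chi}
H_a\Gamma-\Gamma H_b=\chi(H)\Gamma\qquad(H\in\fg)
\end{equation}
for a linear functional $\chi$. The kernel and range of $\Gamma$ are invariant,
so $\Gamma$ is bijective and $N_a=N_b$. The functional $\chi$ vanishes on $I$
and on $[\fg,\fg]$, and is invariant under $\Ad_{T(y)}$. It is nonzero by
Lemma~\ref{lem:irr}(ii), and hence nonzero on $\fd$. Choose $D\in\fd$ with
$\chi(D)\ne0$ and with distinct entries in each regime. By \eqref{eq:chi},
$\Gamma$ maps eigenvectors of $D_b$ to eigenvectors of $D_a$. After relabelling,
$\Gamma$ is therefore diagonal.

By L1, $\fg_b=\R I\oplus[\fg_b,\fg_b]$. So we can subtract an element of
$\R I+[\fg,\fg]$ from $D/\chi(D)$ to obtain $\Pi\in\fg$ with $\Pi_b=0$ and
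$\chi(\Pi)=1$. By \eqref{eq:chi}, $\Pi_a=I$. Thus $\Pi(u,w)=(0,w-Cu)$ for some
matrix $C$. We have
\[
e^{t\Gamma}e^{s\Pi}z=z+(e^s-1)\Pi z+t\Gamma z ,
\]
so the span of $\Pi z$ and $\Gamma z$ is accessible at $z$. At $z=(p,0)$,
Lemma~\ref{lem:key} gives $Cp\in\R\Gamma p$.

The commutator $[D,\Pi]$ lies in $\fn=\R\Gamma$, and its entries are
$C^{i,j}(D_b^{j,j}-D_b^{i,i}-\chi(D))$. So the diagonal of $C$ is a multiple of
$\Gamma$. We remove it by adding a multiple of $\Gamma$ to $\Pi$. Then
$C^{i,j}\ne0$ only if $D_b^{j,j}=D_b^{i,i}+\chi(D)$. Hence $\Gamma^{-1}C$ is
nilpotent and has at most one nonzero entry in each row. It has the positive
eigenvector $p$, so $Cp=0$ and therefore $C=0$.

Now $\Ad_{T(y)}\Pi-\Pi$ lies in $\fn$. With $C=0$, this says that the lower left
block of $T(y)$ is a multiple of $\Gamma T_b(y)$. Since $T(y)$ normalises $\fn$,
the matrix $\Gamma T_b(y)$ is in turn a multiple of $T_a(y)\Gamma$. Cancelling
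$B_a(y)$ shows that $A_\nu$ is a multiple of $A_a\Gamma$. Comparing column sums,
$\Gamma$ is scalar and $A_\nu=A_a$.

It follows that $B_a(y)A_a=L(y)B_b(y)A_b$ for a scalar $L(y)$. Then
$A_aA_b^{-1}=L(y)B_a(y)^{-1}B_b(y)$ is diagonal with unit column sums, so it
equals $I$. This is \eqref{eq:tilt}.

\emph{Step 5: the equations for $r$.}
The function $L$ is not constant, since $L\equiv1$ in \eqref{eq:scalar}
contradicts A3. Being analytic, it has null level sets. So $q_i^r$ is continuous,
by dominated convergence.

The points \eqref{eq:family} now have the form $(u,xu)$. For $u\in\mathcal U$ we
have $Q(u,ru)=0$, and $Q(u,xu)>0$ for $x<r$ by \eqref{eq:mono}. An optimal rule
has $R=0$ almost surely. So after almost every word along which $Q>0$, the rule
$\tau_h$ is still running and its continuation attains $Q$. By continuity in the
word, $Q(u,xu)=\sum_iu^iq_i^r(x)$ for $x$ slightly below $r$. Letting
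$x\uparrow r$ gives $\sum_iu^iq_i^r(r)=0$ on $\mathcal U$. As $\mathcal U$ spans
$V_b$, (b) follows.

\emph{Step 6: sufficiency.}
Assume (b) and write $q_i=q_i^r$. Run \eqref{eq:scalar} from $x$ and from $r$
with the same observations. The two paths $\Phi^x$ and $\Phi^r$ keep their
order. Let $\sigma_x$ and $\sigma_r$ be their crossing times. For $x\le r$ we
have $\sigma_r\le\sigma_x$, so
\[
q_i(x)\ge q_i(r)+E_i^b\big[\beta^{\sigma_r}q_{X_{\sigma_r}}(\Phi^x_{\sigma_r});\
\sigma_r<\infty,\ \Phi^x_{\sigma_r}<r\big].
\]
The infimum $m$ of the $q_i$ on $[0,r]$ is finite and at most $0$. The display
gives $m\ge\beta m$, so $m=0$. For $x\ge r$, exchanging the two paths and using
$m=0$ gives $0=q_i(r)\ge q_i(x)$.

So $\tilde Q(u,xu)\triangleq\sum_iu^iq_i(x)$ is nonnegative for $x\le r$ and
nonpositive for $x\ge r$. Conditioning on the first step shows that $\tilde Q$
solves the equation in \eqref{eq:bell} on beliefs of this form. Both $Q^+$ and
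$\tilde Q^+$ are at most $|u|$, and the equation contracts
$\sup|Q-\tilde Q|/|u|$ by the factor $\beta$. Hence $Q=\tilde Q$ on these
beliefs, and $R(\tau_h)=0$ for every $p$.
\end{proof}

\begin{corollary}\label{cor:gauss}
In Theorem~\ref{thm:main}, let the densities be Gaussian with common covariance
$\Sigma$ and means $\mu_i^b$, $\mu_i^a$. Then (a)--(c) hold if and only if
$N_a=N_b$ and, after relabelling and for some vector $\Delta$,
\[
A_a=A_\nu=A_b,\qquad\mu_i^a=\mu_i^b+\Delta,\qquad
\Delta^\top\Sigma^{-1}(\mu_i^b-\mu_j^b)=0\quad\text{for all }i,j .
\]
For scalar observations they hold if and only if $N_a=N_b=1$.
\end{corollary}

\begin{proof}
Put $\Delta_i=\mu_i^a-\mu_i^b$. The log ratio of the densities in state $i$ is
$\Delta_i^\top\Sigma^{-1}(y-\mu_i^b-\Delta_i/2)$. So the displayed conditions
are equivalent to \eqref{eq:tilt}. Under them, $L(y)$ has the same law in every
pre-change state. All the $q_i^r$ then coincide with the function $q^r$ of the
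i.i.d.\ model built from state $1$.

For that model, $Q(1,x)$ decreases strictly through a zero $r$, by
Lemma~\ref{lem:dp}. The corresponding threshold rule has $R=0$, so
$q^r(r)=Q(1,r)=0$. Finally, A3 forces $\Delta\ne0$. For scalar observations all
pre-change means must then be equal, and A2 gives $N_b=1$.
\end{proof}

\subsection{Optimal Rules for Generic Models}

For generic models, neither a different linear statistic nor a smaller filter
restores exact optimality.

\begin{theorem}\label{thm:generic}
Assume A1--A3, and let the model be generic.
\begin{itemize}
\item[(i)] No rule $\inf\{k\ge1:\lambda_k(\hat Z_k)\le0\}$ with deterministic
linear functionals $\lambda_k$ is optimal.
\item[(ii)] Let $\tau$ be optimal, let $n\ge n_0$, and let $s:\Y^n\to\R^d$ be
continuously differentiable. Suppose that, on $\{\tau>n\}$, $\tau$ depends on
$y_{[1,n]}$ only through $s(y_{[1,n]})$. Then $d\ge N-1$.
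\end{itemize}
\end{theorem}

The filter $\hat Z_n$ attains the bound in (ii).

\begin{proof}
By Lemma~\ref{lem:generic}, $\fg z=\R^N$ for every belief. So $\R^N$ is
accessible, and the map $v\mapsto\hat Z_n$ has rank $N-1$ at regular words. By
Lemma~\ref{lem:flat}, $F(z)=\R z$ at every recoverable $z\in\K$. Also $N\ge3$,
since two one-state regimes are tied.

(i) We may assume $\lambda_k\ne0$, replacing a zero functional by minus the
coordinate sum. Let $z'$ be the endpoint of a contact word of length $n$ from
$(p,0)$. As in \eqref{eq:agree}, optimality gives $\lambda_nQ\ge0$ on a
neighbourhood of $z'$. Since $Q$ takes both signs arbitrarily near $z'$, we have
$\lambda_n(z')=0$. Since $\lambda_n$ takes both signs near each point of its
kernel, $Q$ vanishes on the kernel near $z'$. Thus $\dim F(z')\ge N-1\ge2$, a
contradiction.

(ii) Choose a nonempty open set $U\subset\Y^n$ of regular words along which
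$Q>0$. Take it so small that the beliefs $\hat Z_n$ lie in a convex set of
strictly recoverable beliefs. For $v$ in a subset of full measure, $\tau>n$ and
the continuation of $\tau$ attains $Q(\hat Z_n)$.

Two such words with the same value of $s$ have the same continuation. The left
side of \eqref{eq:regret} for this fixed continuation is linear in the starting
belief and is at most $Q$. It equals $Q$ at both beliefs, so $Q$ is affine
between them. Since $F(z)=\R z$ at their midpoint and both are normalised, they
coincide.

Thus $\hat Z_n$ is a function of $s$ almost everywhere on $U$. Shrink $U$ so
that $s$ has constant rank $d'\le d$, and use coordinates in which $s$ is a
projection. By Fubini's theorem and continuity, $\hat Z_n$ is constant on the
fibres of $s$. Hence $N-1\le d'$.
\end{proof}

\subsection{Vanishing False Alarm Probability}

Our last result shows that the loss does not disappear in the asymptotic regime
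of \cite{TV,FT}.

\begin{theorem}\label{thm:gap}
Fix $\rho$, $p$ and a generic model satisfying A1 and A2. Suppose that A3 holds
for some $c$, and that the relative entropy between any two of the $N$ densities
is finite. Then there are $\gamma,c_0,h_0>0$ such that:
\begin{itemize}
\item[(i)] $J(\tau_h)\ge J^*+\gamma c$ for all $c\le c_0$ and all $h\in(0,1)$;
\item[(ii)] for all $h\le h_0$,
\[
\mathrm{ADD}(\tau_h)\ge\gamma+\inf\{\mathrm{ADD}(\tau):
\mathrm{PFA}(\tau)\le\mathrm{PFA}(\tau_h)\},
\]
where the infimum is over possibly randomised stopping times.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose (i) fails. Then $E[R(\tau_h)]/c\to0$ along some sequence of pairs
$(c,h)$ with $c\to0$. We pass to subsequences freely.

\emph{Step 1: a limit problem.}
Rescale beliefs by $\zeta=(u/c,w)$, and put $Q_c(u,w)\triangleq Q(cu,w)/c$. This
is the value function obtained by replacing $\ell$ with
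$\ell_0(z)=\rho|u|-|w|$ and the block $\rho A_\nu$ with $c\rho A_\nu$. Define
$Q_0$ in the same way, with that block equal to zero.

By \eqref{eq:mono} and induction, each iterate $Q_c^{(j)}$ increases to
$Q_0^{(j)}$ as $c\downarrow0$. Hence $Q_c\uparrow Q_0$, locally uniformly on
$\K$ by convexity. In the new coordinates $\tau_h$ is given by a threshold
functional $\lambda_c$, and we may assume $\lambda_c\to\lambda$.

For the limit problem we require $u\ne0$ and $w\ne0$ of a belief. Properties
\eqref{eq:bell} and \eqref{eq:mono} hold with $c=1$.
Lemmas~\ref{lem:lie}, \ref{lem:irr}(i), \ref{lem:contact} and \ref{lem:key}, the
first claim of Lemma~\ref{lem:flat}, and the claim about $\fl$ in
Lemma~\ref{lem:generic} hold with the same proofs. The Lie algebra is now block
diagonal, so it contains $\fsl(V_b)\oplus\fsl(V_a)$.

If $N_a\ge2$, then $V_a$ is accessible at every belief, and Lemma~\ref{lem:key}
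shows that
\begin{equation}\label{eq:none}
\lambda\text{ does not agree with }Q_0\text{ from any strictly recoverable belief.}
\end{equation}
If $N_a=1$, then $N_b\ge2$, and the same proofs give \eqref{eq:none} with $V_b$
in place of $V_a$. Indeed $V_b$ is now invariant, $A_b$ is positive, and
$Q_0(z+e)\ge Q_0(z)+\rho|e|$ for nonnegative $e\in V_b$.

\emph{Step 2: overshoot.}
For $m\in(0,1)$ let $\sigma=\inf\{k:M_k\le m\}$. We have
$\log(M_k/M_{k+1})\le\Lambda(y_{k+1})$, where
$\Lambda(y)=\log(1/\beta)+\max_{i,j}\log(B^{i,i}(y)/B^{j,j}(y))$. Let $G(x)$ be
the sum, over the $N$ densities, of the probability that $\Lambda>x$. Since the
relative entropies are finite, $G$ is integrable on $(0,\infty)$.

Because $E[M_{k+i}\mid y_{[1,k]}]=\beta^iM_k$, Markov's inequality bounds the
expected number of visits of $M$ to $(e^jm,e^{j+1}m]$ by $e/\rho$. Hence
\[
P(M_\sigma<e^{-K}m)\le\frac e\rho\sum_{j\ge0}G(K+j)\le\frac12
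\]
for a constant $K$ that does not depend on $m$.

\emph{Step 3: a belief that is approached with positive probability.}
Let $(u_k,w_k)$ be the beliefs of the original model along the sequence in A3.
Lemma~\ref{lem:forget}(i), applied to vectors in $V_a$, gives
$|T_a(y_{[j+1,k]})w|=o(|u_k|)$ for each $j$, uniformly for bounded $w$. Also
$T_b(y_{[j+1,k]})u$ is at least a constant multiple of $u_k$, uniformly for $u$
in a compact set of positive vectors. So the sequence is calming for the limit
problem.

By positivity, $T_b(y_1)u\ge K_1^{-1}|u|u_1$ and $T_a(y_1)w\le K_1|w|w_1$ for
some constant $K_1$ and all $u,w\geq0$. Consequently, in the limit problem, the
odds from any belief $z$ stay below $K'\Phi(z)$ along this sequence, for a
constant $K'$.

Fix $\epsilon>0$ with $\epsilon e^K\max(K',2)<\rho$, and take $m=c/\epsilon$.
The event $\Omega_c=\{M_\sigma\ge e^{-K}m\}$ has probability at least $1/2$. On
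it, $Q(\hat Z_k)\ge\ell(\hat Z_k)\ge c$ for all $k\le\sigma$. The rescaled
belief $\zeta_\sigma$ has $e^{-K}/\epsilon\le|u|\le1/\epsilon$ and
$1-m\le|w|\le1$. Along a subsequence, its laws restricted to $\Omega_c$ converge
weakly to a nonzero measure. Let $z^*$ lie in the support of that measure. Then
$K'\Phi(z^*)<\rho$, so $z^*$ is strictly recoverable in the limit problem.

\emph{Step 4: the contradiction.}
By \eqref{eq:none}, some word $v$ of length $n$ violates \eqref{eq:agree} for
$\lambda$ and $Q_0$ from $z^*$. By locally uniform convergence, the violation
holds with a uniform margin for $\lambda_c$ and $Q_c$, for all small $c$, all
starting points near $z^*$ and all words in a compact neighbourhood of $v$.

Consider the event that $\Omega_c$ occurs, $\zeta_\sigma$ is near $z^*$, and the
next $n$ observations lie in that neighbourhood. Its probability is bounded away
from zero. On it, $\tau_h$ either stops before $\sigma+n$, where $Q>0$, or takes
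the wrong decision at time $\sigma+n$. The filter's normalising factors over
these $n$ steps are bounded. So in either case $R(\tau_h)$ is at least a fixed
positive multiple of $c$. This contradiction proves (i).

\emph{Step 5: the constrained problem.}
Let $\alpha=\mathrm{PFA}(\tau_h)>0$. The pairs $(\mathrm{PFA},\mathrm{ADD})$ of
randomised rules form a convex set, and the constraint is strictly feasible. By
Lagrange duality, the infimum in (ii) equals $\sup_{c>0}(J^*(c)-\alpha)/c$. By
(i), the terms with $c\le c_0$ are at most $\mathrm{ADD}(\tau_h)-\gamma$. The
others are at most $1/c_0$. Since every $M_k$ is positive,
$\mathrm{ADD}(\tau_h)\to\infty$ as $h\to0$, and (ii) follows.
\end{proof}

\section{Example}

We apply the results to the example of \cite{FJM}. There $\rho=0.0005$,
\[
A_b=\begin{bmatrix}0.99&0.01\\0.01&0.99\end{bmatrix},\quad
A_a=\begin{bmatrix}0.90&0.05&0.05\\0.05&0.90&0.05\\0.05&0.05&0.90\end{bmatrix},\quad
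A_\nu=\begin{bmatrix}0.999&0.999\\0.0005&0.0005\\0.0005&0.0005\end{bmatrix}.
\]
The observations are Gaussian with unit variance. The means are $1$ and $1.2$
before the change, and $1$, $1.2$ and $2.5$ after it. A1 and A2 hold. The mean
differences are distinct within each regime and $N_a\ne N_b$, so the model is
generic.

To check A3, take $p=(1/2,1/2)$ and a constant sequence $y_k=y$. As
$y\to-\infty$, the belief within each regime concentrates on its first state,
uniformly in $k\ge1$. Hence
\[
\Phi_1=(1+o(1))\frac{0.999\rho}{0.5\beta},\qquad
\Phi_{k+1}=(1+o(1))\frac{0.9\Phi_k+0.999\rho}{0.99\beta}.
\]
The limiting map sends $[0,12\rho]$ into $[0,11.93\rho]$. So
$\sup_k\Phi_k\le12\rho$ for a sufficiently negative $y$, and A3 holds whenever
$c\le0.08$.

For all such $c$, no threshold on the no-change posterior is optimal, whether
constant or time-varying. An optimal detector with a smooth memory needs at
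least four real variables. The excess delay of Shiryaev's rule stays bounded
away from zero as $h\to0$.

By contrast, suppose the observations have two coordinates with independent
Gaussian noise. Let the hidden chain modulate only the first, and let the change
only shift the mean of the second. Then Corollary~\ref{cor:gauss} shows that
Shiryaev's rule is optimal. In this model the detector can discard the
coordinate that carries the hidden chain.

\section{Discussion}

Under A1--A3, Theorem~\ref{thm:main} identifies the HMMs to which Shiryaev's
theorem extends, and in all of them the posterior follows the i.i.d.\ recursion.
For generic models, the augmented filter of \cite{FJM} is a memory of the least
possible dimension, but the test applied to it must be nonlinear.
Theorem~\ref{thm:gap} is consistent with the first-order optimality results of
\cite{TV,FT}, and shows that they cannot in general be sharpened to an $o(1)$
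error. It does not estimate the size of the gap $\gamma$.

When the pre-change regime is resonant, we have not excluded a null set of
initial distributions for which a threshold is optimal. We have also not treated
finite observation alphabets, transition matrices that are singular or have zero
entries, or the state-dependent priors suggested in \cite{FJM}.

\end{document}
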